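# The Exact Value of Repeated Annotation for Training Social Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

A social simulator should predict a person's distribution of responses, but training data usually record one answer per context. We determine how much this restriction can cost. Take any learner that collects $m$ answers at each of $n$ contexts on average, chosen at random from a pool of $N>mn$. We prove that some learner with a single answer at each of $N$ contexts has KL risk at most
$$\frac{N-n}{N-mn}$$
times as large, simultaneously on every population. The factor is the best possible. It needs no smoothness assumption or model class, and it does not depend on the number of actions or on subjectivity. More generally, every annotation format has an *exchange rate* in single answers, given by a ratio of mutual informations, and this rate is the exact threshold for such a comparison. The conclusion is specific to KL. With a large number $K$ of actions and target error $\varepsilon$, replacing one repeated answer costs $\Theta(\log K)$ single answers under Jensen–Shannon divergence, and $\Theta(\varepsilon^{-1}\log K)$ under total variation and MMD.

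## 1 Introduction

LLM-based social simulation predicts how a given person would respond in a given situation. Because the response is random, Wang, Chen and Wen (2026) take the whole response distribution as the target. They identify the main obstacle: a dataset usually holds one answer per context. Repeated annotation is their ideal remedy, but they consider it impractical. Their method, SALT, instead pools answers from nearby contexts, and its guarantee assumes that response distributions are Lipschitz in an embedding distance.

This leaves a basic question open. *Without smoothness, can single answers train a simulator as well as repeated annotation would, at a comparable total budget?* Repeats carry information that single answers lack. They can tell a population of coin flippers from a population of deterministic people who are evenly split, so repeated data cannot be generated from single answers. Earlier comparisons between labeling once and labeling repeatedly concern particular algorithms, parametric models, or the ranking of fixed classifiers (Appendix B).

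We answer the question for all learners and all populations. Under KL divergence the answer is yes. Any budget larger than the repeated one by a constant factor preserves the risk up to a constant factor. For example, doubling the budget loses at most a factor $2-1/m$. Under the other three metrics used by Wang et al., the answer is no, and the overhead grows without bound with the number of actions.

Our contributions are as follows.

1. We prove a universal comparison between single and repeated annotation under KL, with the optimal constant (Theorems 1 and 2).
2. We extend the comparison to arbitrary annotation formats, including sequential relabeling, full questionnaires and noisy elicited distributions, and identify its exact threshold.
3. We give upper and lower bounds for the other three metrics, which match for large action sets (Theorem 3).

## 2 Preliminaries

### 2.1 Formulation

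Contexts lie in a countable set $\mathcal X$, such as the set of texts describing a persona and a question. There are $K\ge2$ actions, and $\Delta$ is the simplex over them. Fix a Borel set $\mathcal P\subseteq\Delta$ of admissible response distributions. Unless stated otherwise, $\mathcal P=\Delta$.

A *population* $\Pi$ is a law of a pair $(x,p)\in\mathcal X\times\mathcal P$. An *answer* is a draw $A\sim p$. Wang et al. study the case $p=\phi^*(\cdot\mid x)$. Our upper bounds also allow people with the same context to differ, while all our lower bounds lie within their model. Logarithms are natural. The normalized subjectivity coefficient is $s(p)=H(p)/\log K$.

A learner $\mathcal A$ sees training data and the context of a fresh pair $(x,p)\sim\Pi$, and outputs $q\in\Delta$. Its risk is
$$R_D(\mathcal A;\Pi)=\mathbb E\,D(p,q).$$
We consider four choices of $D$:

- $\mathrm{KL}(p\|q)$;
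- $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$;
- $\mathrm{JSD}(p,q)=\frac12\mathrm{KL}(p\|\frac{p+q}2)+\frac12\mathrm{KL}(q\|\frac{p+q}2)$;
- $\mathrm{MMD}(p,q)=\|p-q\|_2^2$, the squared linear-kernel discrepancy.

Each is convex in $q$, so averaging out a learner's internal randomness never increases its risk.

### 2.2 Annotation Formats and Designs

An *annotation format* $W$ is a Markov kernel that turns $p$ into an annotation $Z\sim W(p)$ in a standard Borel space. The main example is $W_m$, which returns $m$ independent answers. A format *contains an answer* if some fixed function of $Z$ has law $p$ for every $p\in\mathcal P$.

Training pairs $(x_i,p_i)$ are i.i.d. from $\Pi$. Answers and annotations are independent given the $p_i$, which are never observed. We compare three kinds of learner.

- An **$N$-single learner** sees $N$ contexts with one answer each.
- A **$(W,N,\beta)$-learner** sees $N$ contexts, each independently annotated in format $W$ with probability $\beta$.
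- An **$n\times m$ learner** sees exactly $n$ contexts with $m$ answers each.

With $n=\beta N$, a $(W_m,N,\beta)$-learner uses $mn$ answers on average. It also sees the unannotated contexts for free.

## 3 The Exchange Rate of an Annotation Format

We first compare an annotation with an answer at one context.

**Definition 1 (Exchange rate).** The exchange rate of $W$ is
$$\lambda(W)=\sup_\nu\frac{I_\nu(p;Z)}{I_\nu(p;A)}.$$
Here $p\sim\nu$, and $\nu$ ranges over finitely supported priors on $\mathcal P$ that are not point masses.

**Proposition 1 (Rates of common formats).**

1. *Repeats.* $\lambda(W_m)\le m$. On $\mathcal P=\{p:s(p)\le s_0\}$, the rate is $1$ if $s_0=0$ and $m$ if $s_0>0$.
2. *Sequential repeats.* Suppose a stopping rule collects at most $m$ answers in expectation under every $p\in\Delta$. Then $\lambda\le m$.
3. *Questionnaires.* Let an "answer" be a uniformly chosen question together with the person's reply. Independent replies to all $T$ questions have $\lambda\le T$.
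4. *Noisy elicitation.* The format $Z=p+\sigma\,\mathcal N(0,I_K)$ has $\lambda=1/(2\sigma^2)$.
5. *Exact distributions and modal labels* have $\lambda=\infty$.

The proof is in Appendix C.1. Any positive subjectivity gives repeats their full worst-case value $m$, and greater subjectivity adds nothing. The next section shows that this one-context quantity governs entire learning problems.

## 4 Single-Answer Training under KL

### 4.1 The Comparison Theorem

**Theorem 1 (Universal comparison).** *Let $\beta\lambda(W)<1$. Put $\gamma=1-\beta$ if $W$ contains an answer, and $\gamma=1$ otherwise. For every $(W,N,\beta)$-learner $\mathcal A$ there is an $N$-single learner $\mathcal B$ such that, for every population $\Pi$,*
$$R_{\rm KL}(\mathcal B;\Pi)\le\frac{\gamma}{1-\beta\lambda(W)}\,R_{\rm KL}(\mathcal A;\Pi).\tag{1}$$
*In particular, for $m$ repeats and $n=\beta N<N/m$, one can take the factor to be $(N-n)/(N-mn)$.*

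The learner $\mathcal B$ depends on $\mathcal A$ but not on $\Pi$, and it uses no additional unlabeled data. It therefore inherits every KL guarantee of $\mathcal A$, up to the stated factor. This includes minimax rates over any class and adaptation to unknown structure.

The proof (Appendices C.2 and C.3) has three steps.

1. Under any prior, gradually replacing annotations by $\lambda$ times as many single answers cannot decrease the total information about the response distributions.
2. The Bayes KL risk is the derivative of this information with respect to the sampling rate. Concavity then turns the comparison of informations into a comparison of risks.
3. A separation argument removes the prior.

The result extends to designs of fixed size.

**Corollary 1 (Fixed designs).** *For every $n\times m$ learner $\mathcal A$, every $N$ and every $\beta<1/m$, some $N$-single learner satisfies, for all $\Pi$,*
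$$R_{\rm KL}(\mathcal B;\Pi)\le\frac{1-\beta}{1-m\beta}\Big(R_{\rm KL}(\mathcal A;\Pi)+\Pr[\mathrm{Bin}(N,\beta)<n]\log K\Big).$$
*In particular, for $\delta>0$, any $N\ge2m\max\{2n,\ 8\log(\delta^{-1}\log K)\}$ gives $R_{\rm KL}(\mathcal B;\Pi)\le2(R_{\rm KL}(\mathcal A;\Pi)+\delta)$.*

### 4.2 Optimality

In the lower bounds, a *family* is a finite set of populations with a common context distribution, in each of which $p$ is a function of $x$. The competing single learner may know the family.

**Theorem 2 (The constant and the threshold are sharp).**

*(a) Let $m\ge2$, $0<\beta<1/m$ and $\eta>0$. For all large $N$ there are a number of actions $K$, a family $\mathcal F$ and a $(W_m,N,\beta)$-learner $\mathcal A$ of positive risk such that every $N$-single learner satisfies*
$$\max_{\Pi\in\mathcal F}R_{\rm KL}(\mathcal B;\Pi)\ge\Big(\frac{1-\beta}{1-m\beta}-\eta\Big)\max_{\Pi\in\mathcal F}R_{\rm KL}(\mathcal A;\Pi).$$

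*(b) Fix any $K$, $\mathcal P$, $W$ and $\beta\le1$ with $\beta\lambda(W)>1$. There are families $\mathcal F_N$ on which the minimax KL risk of $(W,N,\beta)$-learners tends to zero, while that of $N$-single learners stays bounded away from zero.*

Thus, when $\lambda(W)>1$, an annotation is worth exactly $\lambda(W)$ single answers in the worst case. For example, an elicited distribution with Gaussian error $0.1$ per coordinate is worth $50$ answers, for every $K$.

The $\log\log K$ term in Corollary 1 is also necessary.

**Proposition 2 (Small fixed designs).** *Fix $\delta\in(0,1)$. For every $N\ge1$ there is a family with $\log\log K=O_\delta(N)$ on which a $1\times2$ learner has KL risk at most $\delta$, while every $N$-single learner has worst-case KL risk at least $\log2$.*

Both results are proved in Appendices C.4 and C.5.

## 5 Dependence on the Evaluation Metric

KL risk measures the information that an answer still carries, and the proof of Theorem 1 depends on this. A bounded metric can assign a small loss to a part of the response that carries a great deal of information. Repeats can exploit that part when single answers cannot.

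For $\varepsilon\in(0,1)$, put $\Gamma_{\rm JSD}(z)=z$ and $\Gamma_{\rm TV}(z)=\Gamma_{\rm MMD}(z)=z/\varepsilon$.

**Theorem 3 (The price under other metrics).** *Let $D\in\{\mathrm{JSD},\mathrm{TV},\mathrm{MMD}\}$.*

*(a) Suppose*
$$N\ge4m\max\{2n,\ 8\log(1/\varepsilon)\}\;\Gamma_D\big(2+\log(K/\varepsilon)\big).$$
*For every $n\times m$ learner $\mathcal A$, some $N$-single learner satisfies $R_D(\mathcal B;\Pi)\le42\,(R_D(\mathcal A;\Pi)+\varepsilon)$ for all $\Pi$.*

*(b) Let $C\ge1$, $m\ge2$, $\varepsilon\le1/(320C)$ and $K\ge4m^2$. For MMD, also let $K\ge4/\varepsilon^2$. For all large $n$ and all*
$$N\le10^{-6}C^{-2}\,mn\,\Gamma_D(\log K),$$
*there is a family on which some $n\times m$ learner has risk at most $\varepsilon$, while every $N$-single learner has worst-case risk at least $C\varepsilon$.*

The proof is in Appendices C.6 and C.7. The two bounds match up to constants when, in addition, $K\ge1/\varepsilon$. The table shows the resulting prices for large $n$ and $K$.

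| Metric | Single answers per repeated answer needed to preserve risk up to a constant factor |
|---|---|
| KL | any constant greater than $1$ suffices; none below $1$ does |
| JSD | $\Theta(\log K)$ |
| TV | $\Theta(\varepsilon^{-1}\log K)$ |
| MMD | $\Theta(\varepsilon^{-1}\log K)$ |

For open-ended responses, $\log K$ is proportional to the response length. The worst-case overhead is then constant under KL and linear in the length under the other three metrics.

## 6 Conclusion

For training under KL, one answer per context is enough. It matches every repeated-annotation learner on every population, with a sharp tradeoff between budget and risk. Under JSD, TV and MMD, repeats can be much more valuable, and we have determined their value for large action sets. It remains to identify natural model classes for which the comparison can be achieved efficiently.

## Appendix A. Limitations

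**Computation.** The learner $\mathcal B$ comes from a convex feasibility argument. An efficient general version is unlikely. Let $p(1\mid x)$ be $1/4$ or $3/4$ according to an unknown parity of a uniform $x\in\{0,1\}^d$. With $2d$ contexts and $O(\log d)$ repeats, majority vote and Gaussian elimination attain vanishing risk. Doing so from single answers is the problem of learning parity with noise (Blum et al., 2003), for which no polynomial-time algorithm is known.

**Scope.** We count answers and do not charge for recruiting respondents. Contexts are sampled passively, and repeats are conditionally independent. The factor in (1) multiplies the whole risk, including its irreducible part. Answers must be draws from $p$, so the theorem does not cover the modal training labels in the SubjSim benchmark of Wang et al.

**Small action sets.** Theorem 2(a) uses large $K$. For small $K$, the JSD and TV bounds in Theorem 3 leave a gap between $\log K$ and $\log(K/\varepsilon)$, and we prove no MMD lower bound.

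## Appendix B. Related Work and Positioning

**Social simulation.** Wang et al. (2026) give a lower bound on the repeats needed to rank two models in TV at one fixed context. Our results concern training, with risk averaged over contexts, and do not conflict with that bound.

**Labeling once or repeatedly.** Sheng et al. (2008) and Lin et al. (2014) find that the benefit of relabeling depends on the noise and the learner. Khetan et al. (2018) show that one label per example optimizes a risk bound for their algorithm when workers are accurate enough. Cheng et al. (2022) compare aggregated and unaggregated labels in generalized linear models. Dorner and Hardt (2024) prove that single labels are asymptotically best for comparing two fixed binary classifiers. Kohli (2026) reports empirically that the useful number of annotations depends on the metric. Hanneke et al. (2026) compare one-label and full-set feedback when several answers are correct. These works do not compare arbitrary learners on arbitrary populations.

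**General reductions.** The closest general technique that we know is the enumeration reduction of Hopkins et al. (2022). Here it would run $\mathcal A$ on all $K^{mn}$ answer patterns and then select among, or aggregate, the outputs. This costs a factor of order $\varepsilon^{-1}\log K$ under KL, JSD and MMD, and $\varepsilon^{-2}\log K$ under TV. We remove this overhead under KL, essentially save a factor $1/\varepsilon$ under JSD and TV, and show that it is necessary under MMD.

**Proof techniques.** Definition 1 is a scaled form of the "more capable" order of Körner and Marton (1977), whose tensorization is classical (see Makur and Polyanskiy, 2018). The derivative identity (3) is the one behind the area theorems of coding theory (Ashikhmin et al., 2004; Méasson et al., 2009). Haussler, Kearns and Schapire (1994) relate information gain to learning curves. Leave-one-out prediction follows Haussler, Littlestone and Warmuth (1994), and Fogel and Feder (2025) study it under log loss. The lower bounds use polynomial secret sharing (Shamir, 1979), Shannon's random coding, and Assouad's hypercube method.

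## Appendix C. Theoretical Proofs

We use two standard facts throughout.

- **(F1)** Given an observation $O$, the posterior mean of $p$ minimizes KL risk. For a fresh answer $A$, the minimum is $I(p;A\mid O)=H(A\mid O)-H(A\mid p)$. Further observations cannot increase it.
- **(F2)** If $O_1,\dots,O_j$ are independent given $(P,O)$, then $I(P;O_1,\dots,O_j\mid O)\le\sum_iI(P;O_i\mid O)$.

Pinsker's inequality gives $\|p-q\|_2^2\le2\,\mathrm{TV}(p,q)^2\le\mathrm{KL}(p\|q)$. We write $L=N+1$ and $\lambda=\lambda(W)$.

### C.1 Proof of Proposition 1

Let $\bar p=\mathbb E_\nu p$, so that $I(p;A)=\mathbb E\,\mathrm{KL}(p\|\bar p)$.

1. The upper bound is (F2). If $s_0=0$, all repeats coincide. If $s_0>0$, then $\mathcal P$ contains a neighborhood of some $p_0$ of full support. For the uniform prior on $p_0\pm tv$, the information in $m$ answers is $\frac12mt^2\sum_kv_k^2/p_{0,k}+o(t^2)$. Let $t\to0$.
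2. We have $I(p;Z)\le\mathbb E\,\mathrm{KL}(W(p)\|W(\bar p))$. By Wald's identity, this is at most $m\,\mathbb E\,\mathrm{KL}(p\|\bar p)$.
3. By (F2), $I(p;Z)$ is at most the sum of the informations in the $T$ replies. Their average is $I(p;A)$.
4. We have $I(p;Z)\le\mathbb E\|p-\bar p\|_2^2/(2\sigma^2)\le I(p;A)/(2\sigma^2)$. The uniform prior on $(\frac12\pm t,\frac12\mp t,0,\dots,0)$ gives $I(p;A)\sim2t^2$ and $I(p;Z)\sim t^2/\sigma^2$ as $t\to0$.
5. Under that same prior, both formats have $I(p;Z)=\log2$. ∎

### C.2 An Information Inequality

Let $P=(p_1,\dots,p_L)\in\mathcal P^L$ have any finitely supported prior. Its coordinates may be dependent. Independently at each position $i$, reveal

- an answer $A_i$ with probability $\alpha$,
- an annotation $Z_i$ with probability $\beta$,
- nothing otherwise.

Let $Y_i$ record the outcome and which case occurred. Let $Y_{-i}$ denote all outcomes but the $i$th. Define
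$$\Phi(\alpha,\beta)=\frac{I(P;Y)}L,\qquad r(\alpha,\beta)=\frac1L\sum_iI(P;A_i\mid Y_{-i}),\qquad w(\alpha,\beta)=\frac1L\sum_iI(P;Z_i\mid Y_{-i}).$$
All these informations are at most $H(P)<\infty$. By (F1), $r$ is the Bayes leave-one-out KL risk, and $r(\alpha,0)$ is nonincreasing in $\alpha$.

**Lemma 1.** *If $\lambda\beta<\alpha\le1$, then*
$$(\alpha-\lambda\beta)\,r(\alpha,0)\le\alpha\gamma\,r(0,\beta).\tag{2}$$

*Proof.* **Step 1: derivatives.** Temporarily give position $i$ its own probabilities $(\alpha_i,\beta_i)$. By the chain rule,
$$I(P;Y)=I(P;Y_{-i})+\alpha_iI(P;A_i\mid Y_{-i})+\beta_iI(P;Z_i\mid Y_{-i}).$$
None of the three informations on the right depends on $(\alpha_i,\beta_i)$. Hence $I(P;Y)$ is a polynomial in these probabilities. Summing its partial derivatives gives
$$\partial_\alpha\Phi=r,\qquad\partial_\beta\Phi=w.\tag{3}$$

**Step 2: exchanging annotations for answers.** Given $Y_{-i}$, the law of $p_i$ is finitely supported. Moreover, $A_i$ and $Z_i$ depend on $P$ only through $p_i$. Definition 1 therefore gives $w\le\lambda r$.

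Consider the segment $t\mapsto(\lambda t,\beta-t)$ for $0\le t\le\beta$. It consists of valid probability pairs, because its endpoints are valid. Along it, $\Phi$ has derivative $\lambda r-w\ge0$. Thus
$$\Phi(0,\beta)\le\Phi(\lambda\beta,0).\tag{4}$$

**Step 3: adding answers to annotations.** We claim that
$$\Phi(\alpha,0)\le\Phi(0,\beta)+\alpha\gamma\,r(0,\beta).\tag{5}$$
Let $Y$ have parameters $(0,\beta)$. Let $S$ independently reveal a fresh answer at each position with probability $\alpha$. By (F2) and then (F1),
$$I(P;S)\le I(P;Y)+\alpha\sum_iI(P;A_i\mid Y)\le I(P;Y)+\alpha\sum_iI(P;A_i\mid Y_{-i}).$$
This is (5) with $\gamma=1$.

If $W$ contains an answer, let $S'$ reveal fresh answers only at unannotated positions, again with probability $\alpha$. From $(Y,S')$ and independent coins we can produce a copy of $S$, by extracting answers from the annotations. Position $i$ is unannotated with probability $1-\beta$, independently of $(P,Y_{-i})$. Therefore
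$$I(P;S)\le I(P;Y)+\sum_iI(P;S'_i\mid Y)=I(P;Y)+\alpha(1-\beta)\sum_iI(P;A_i\mid Y_{-i}).$$
This is (5) with $\gamma=1-\beta$.

**Step 4: combining.** By monotonicity of $r(\cdot,0)$ and by (3), (4) and (5),
$$(\alpha-\lambda\beta)\,r(\alpha,0)\le\Phi(\alpha,0)-\Phi(\lambda\beta,0)\le\Phi(\alpha,0)-\Phi(0,\beta)\le\alpha\gamma\,r(0,\beta).\qquad∎$$

### C.3 Proofs of Theorem 1 and Corollary 1

Fix one of the four metrics $D$ and a $(W,N,\beta)$-learner $\mathcal A$, which we may take to be deterministic. Given contexts $\mathbf x\in\mathcal X^L$, let $q_i$ be its prediction at $x_i$ when trained on the other $N$ positions. For fixed $\mathbf x$, this is a function of $Y_{-i}$ with parameters $(0,\beta)$.

A *rule* is a tuple $u$ of maps $u_i:[K]^{L-1}\to\Delta$. For fixed $P\in\mathcal P^L$, put
$$\ell_{\mathbf x}(P)=\frac1L\sum_i\mathbb E\,D(p_i,q_i),\qquad \ell(u,P)=\frac1L\sum_i\mathbb E\,D(p_i,u_i(A_{-i})).$$

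**Lemma 2 (Removing the prior).** *Let $c>0$ and $c'\ge0$. Suppose that for every $\mathbf x$ and every finitely supported prior on $P$, some rule satisfies $\mathbb E\,\ell(u,P)\le c\,\mathbb E\,\ell_{\mathbf x}(P)+c'$. Then some $N$-single learner satisfies $R_D(\mathcal B;\Pi)\le c\,R_D(\mathcal A;\Pi)+c'$ for all $\Pi$.*

*Proof.* Fix $\mathbf x$ and write $g(P)=c\,\ell_{\mathbf x}(P)+c'$. We first find one rule with $\ell(u,P)\le g(P)$ for all $P$.

The rules form a compact convex set, and $\ell(\cdot,P)$ is convex and lower semicontinuous. By compactness it suffices to treat finitely many vectors $P_1,\dots,P_k$, each with $g(P_j)<\infty$. The set
$$V=\{v\in\mathbb R^k:\text{ some rule has }\ell(u,P_j)\le v_j\text{ for all }j\}$$
is nonempty, closed, convex and upward closed.

Suppose $(g(P_j))_j\notin V$. Separation gives a probability vector $\pi$ with
$$\sum_j\pi_jg(P_j)<\inf_{v\in V}\pi\cdot v.$$
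Take the rule that the hypothesis provides for the prior $\pi$, and mix it with weight $\eta$ of the uniform prediction. Its losses are now all finite, so they form a point of $V$. By convexity, their $\pi$-average is at most $\sum_j\pi_jg(P_j)+O(\eta)$. For small $\eta$ this is a contradiction. Hence the required rule $u^{\mathbf x}$ exists.

Now define $\mathcal B$. It inserts the test context among the training contexts at a uniformly random position $i$, obtaining $\mathbf x$, and outputs $u_i^{\mathbf x}(A_{-i})$. This is measurable because $\mathcal X$ is countable. The resulting $L$ pairs are i.i.d. and independent of $i$. Hence
$$R_D(\mathcal B;\Pi)=\mathbb E\,\ell(u^{\mathbf x},P)\le c\,\mathbb E\,\ell_{\mathbf x}(P)+c'=c\,R_D(\mathcal A;\Pi)+c'.\qquad∎$$

*Proof of Theorem 1.* Fix $\mathbf x$ and a finitely supported prior. By (F1), the posterior-mean rule has average loss $r(1,0)$, and $r(0,\beta)\le\mathbb E\,\ell_{\mathbf x}(P)$. Apply Lemma 1 with $\alpha=1$, and then Lemma 2. ∎

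*Proof of Corollary 1.* Turn $\mathcal A$ into a $(W_m,N,\beta)$-learner by running it on the first $n$ annotated contexts. If there are too few, predict uniformly, at a loss of at most $\log K$. Then apply Theorem 1.

For the last claim, let $n'$ be the displayed maximum and put $\beta=n'/N\le1/(2m)$. Since $n'\ge2n$, Chernoff's bound gives $\Pr[\mathrm{Bin}(N,\beta)<n]\le e^{-n'/8}\le\delta/\log K$. ∎

### C.4 Proof of Theorem 2

**(a) Construction.** For large $N$, put
$$n=\lfloor\beta N-N^{2/3}\rfloor,\qquad a=n(m-1),\qquad k=L-mn,\qquad d=aL.$$
Let $\mathbb F$ be a field with $Q$ elements. A context consists of an identifier $\iota\in[J]$ and matrices
$$U_0,\dots,U_{m-1}\in\mathbb F^{a\times d},\qquad V_1,\dots,V_{m-1}\in\mathbb F^{k\times d},$$
all independent and uniform. A population is indexed by a secret $\theta\in\mathbb F^d$ and a key table $\kappa:[J]\to\mathbb F^k$. An answer is
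$$\Big(t,\ \ \sum_{j=0}^{m-1}t^jU_j\theta,\ \ \kappa(\iota)+\sum_{j=1}^{m-1}t^jV_j\theta\Big),\qquad t\text{ uniform in }\mathbb F.$$
Thus $K=Q^{1+a+k}$ and $H(p)=\log Q$. Below, $o(1)$ refers to $Q,J\to\infty$ with $N$ fixed.

*Repeated answers.* With probability $1-o(1)$, the $m$ values of $t$ at a context are distinct. Interpolation then recovers every $U_j\theta$ and $V_j\theta$. So $n$ annotated contexts give
$$n\big(am+k(m-1)\big)=a(mn+k)=d$$
linear equations in $\theta$. Their matrix is uniform, and hence invertible with probability $1-o(1)$.

If the learner recovers $\theta$, it predicts the first two components correctly and the third uniformly, at loss $k\log Q$. Otherwise it predicts uniformly, at loss $(a+k)\log Q$. On every population its risk is therefore
$$\big(k+a\Pr[\mathrm{Bin}(N,\beta)<n]+o(1)\big)\log Q.$$

*Single answers.* Give $(\theta,\kappa)$ the uniform prior. Condition on all $L$ contexts and all $L$ values $t_i$, including those of the test answer. With probability $1-o(1)$, two things hold:

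- the identifiers are distinct;
- the $d\times d$ matrix obtained by stacking the $L$ blocks $\sum_jt_i^jU_j^{(i)}$ is invertible. This matrix is uniform because each $U_0^{(i)}$ is.

In that case the last two components of all $L$ answers are jointly uniform. The test value of $t$ is itself uniform and independent of the data. By (F1), the Bayes risk is at least $(1-o(1))(a+k)\log Q$.

The ratio of the two risks is thus at least
$$\frac{a+k}{k+a\Pr[\mathrm{Bin}(N,\beta)<n]}-o(1).$$
As $N\to\infty$, the probability vanishes, $(a+k)/L\to1-\beta$, and $k/L\to1-m\beta$. This proves (a).

**(b) Construction.** Choose a finitely supported $\nu$ and rates with
$$0<I_\nu(p;A)<\rho_1<\rho<\rho_2<\beta I_\nu(p;Z).$$
Let $M=\lceil e^{N\rho}\rceil$. A context is a vector $(x(1),\dots,x(M))$ of i.i.d. draws from $\nu$. Population $\theta\in[M]$ has $p=x(\theta)$.

For either design, let $i_\theta$ be the log likelihood ratio of the observations under $\theta$, against their marginal law when $p\sim\nu$. Under population $\theta$, it is a sum of $N$ i.i.d. integrable terms.

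*Annotations.* The terms have mean $\beta I_\nu(p;Z)$. Let $\hat\theta$ be the unique index with $i_{\hat\theta}>N\rho_2$, if there is one, and arbitrary otherwise. The true index passes this test with probability tending to one. Each other index passes with probability at most $e^{-N\rho_2}$, by Markov's inequality. So the decoding error tends to zero, uniformly in $\theta$.

Predict $(1-\eta)x(\hat\theta)+\eta\,\mathrm{Unif}$. The risk is at most
$$-\log(1-\eta)+\Pr[\hat\theta\ne\theta]\log(K/\eta),$$
which vanishes if $\eta\to0$ slowly enough.

*Single answers.* Now the terms have mean $I_\nu(p;A)$. Let $\theta$ be uniform. For any decoder, a change of measure gives
$$\Pr[\hat\theta=\theta]\le\Pr[i_\theta>N\rho_1]+e^{N\rho_1}/M\to0.$$
Hence the posterior weights $\omega_\theta$ satisfy $\mathbb E\max_\theta\omega_\theta\to0$.

The test context is independent of these weights. The Bayes prediction $\hat p=\sum_\theta\omega_\theta x(\theta)$ therefore satisfies
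$$\mathbb E\|\hat p-\mathbb E_\nu p\|_2^2\le\mathbb E\sum_\theta\omega_\theta^2\to0.$$
By continuity of entropy, the Bayes risk $\mathbb E H(\hat p)-\mathbb E_\nu H(p)$ tends to $I_\nu(p;A)>0$. ∎

### C.5 Proof of Proposition 2

Let $d=2N+1$, and let $Q$ be the least power of two with $\sqrt Q\ge(1+4^N)/\delta$. A population is indexed by a multilinear polynomial $g$ in $d$ variables over $\mathbb F_Q$. The context $i$ is uniform in $[d]$. An answer is $(t,\,g|_{z_i=t})$ with $t$ uniform. Thus $K=Q^{1+4^N}$ and $\log\log K=O_\delta(N)$.

Two answers at one context determine $g$ unless their values of $t$ coincide. In that case, predict uniformly. The risk is at most $(\log K)/Q\le(1+4^N)/\sqrt Q\le\delta$.

For single answers, take $g$ uniform. The $N$ training contexts and the test context are distinct with probability $\prod_{j=1}^N(1-j/d)\ge2^{-N}$. On this event, shift each of these variables by its value of $t$. The coefficients of $g$ remain i.i.d. uniform.

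The training answers reveal only coefficients of monomials that omit some training variable. The test answer includes the coefficients of the $2^{d-N-1}=2^N$ monomials that contain all training variables and omit the test variable. By (F1), the Bayes risk is at least $2^{-N}\cdot2^N\log Q\ge\log2$. ∎

### C.6 Proof of Theorem 3(a)

We first show that annotations barely change a prediction based on many single answers. Work under a finitely supported prior as in C.2. Let $Y$ have parameters $(0,\beta)$. Let $S^\alpha$ independently reveal an answer at each position with probability $\alpha$. Define
$$u_i=\mathbb E[p_i\mid S^\alpha_{-i}],\qquad v_i=\mathbb E[p_i\mid Y,S^\alpha_{-i}].$$
Write $\overline{\mathbb E}$ for expectation combined with an average over $i$.

**Lemma 3.** *If $b=\lambda\beta\le1/4$, then some $\alpha\in[\frac12,1]$ satisfies $\overline{\mathbb E}\,\mathrm{KL}(v_i\|u_i)\le4b\,r(0,\beta)$.*

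*Proof.* Let
$$\Psi(\alpha)=\frac{I(P;Y\mid S^\alpha)}L=\frac{I(P;Y,S^\alpha)-I(P;S^\alpha)}L\ge0.$$
Differentiating as in (3) gives
$$-\Psi'(\alpha)=\frac1L\sum_i\big[H(A_i\mid S^\alpha_{-i})-H(A_i\mid Y,S^\alpha_{-i})\big]=\overline{\mathbb E}\,\mathrm{KL}(v_i\|u_i).$$
By the mean value theorem, this is at most $2\Psi(\frac12)$ for some $\alpha\in[\frac12,1]$.

Let $A_i'$ be fresh answers. Applying (F2), Definition 1 and (F1) in turn,
$$\Psi(\tfrac12)\le\frac\beta L\sum_iI(P;Z_i\mid S^{1/2})\le\frac bL\sum_iI(P;A_i'\mid S^{1/2})\le b\,r(\tfrac12,0).$$
Finally, Lemma 1 gives $r(\frac12,0)\le2r(0,\beta)$. ∎

Put $h^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. This function is jointly convex, $h$ is a metric, and $h^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. We also use two known inequalities:
$$\mathrm{JSD}\le h^2\le4\,\mathrm{JSD},\qquad \mathrm{KL}(p\|q)\le\Big(2+\log\max_k\frac{p_k}{q_k}\Big)h^2(p,q).$$
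The first follows from the bounds of Topsøe (2000). The second is from Birgé and Massart (1998).

Set
$$\Lambda=2+\log(K/\varepsilon),\qquad n'=\max\{2n,8\log(1/\varepsilon)\},\qquad\beta=n'/N.$$
Then $b\le m\beta\le1/(4\Gamma_D(\Lambda))\le1/4$.

Convert $\mathcal A$ into a $(W_m,N,\beta)$-learner as in Corollary 1. The uniform prediction has loss at most $1$ under each of the three metrics, so the risk increases by at most $\varepsilon$.

Fix $\mathbf x$ and a prior, and let $q_i$ be this learner's predictions. Write $e=\overline{\mathbb E}\,D(p_i,q_i)$ and $e_h=\overline{\mathbb E}\,h^2(p_i,q_i)$. Applying (F1) to the predictions $(1-\varepsilon)q_i+\varepsilon\,\mathrm{Unif}$, and using convexity of $h^2$, gives
$$r(0,\beta)\le\Lambda(e_h+2\varepsilon).\tag{6}$$
Also $r(0,\beta)\le\log K\le\Lambda$.

The prediction $q_i$ is a function of $Y$. For each of TV, $h^2$ and MMD, Jensen's inequality therefore shows that the expected discrepancy between $v_i$ and $q_i$ is at most that between $p_i$ and $q_i$. Choose $\alpha$ from Lemma 3, and apply the triangle inequality along $p_i,q_i,v_i,u_i$.

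- **TV.** Here $e_h\le2e$ and $4b\Lambda\le\varepsilon$. By Pinsker's inequality and (6),
$$\overline{\mathbb E}\,\mathrm{TV}(p_i,u_i)\le2e+\sqrt{2b\,r(0,\beta)}\le2e+\sqrt{\varepsilon(e+\varepsilon)}\le\tfrac52e+\varepsilon.$$
- **JSD.** Here $e_h\le4e$ and $4b\Lambda\le1$. By (6),
$$\overline{\mathbb E}\,\mathrm{JSD}(p_i,u_i)\le3\big(2e_h+4b\,r(0,\beta)\big)\le9e_h+6\varepsilon\le36e+6\varepsilon.$$
- **MMD.** Here $4b\Lambda\le\varepsilon$, so
$$\overline{\mathbb E}\,\mathrm{MMD}(p_i,u_i)\le3\big(2e+4b\,r(0,\beta)\big)\le6e+3\varepsilon.$$

The prediction $u_i$ uses only a random subset of the answers $A_{-i}$. Averaging over that subset gives a rule with no larger loss. Lemma 2 now yields
$$R_D(\mathcal B;\Pi)\le36\big(R_D(\mathcal A;\Pi)+\varepsilon\big)+6\varepsilon.\qquad∎$$

### C.7 Proof of Theorem 3(b)

**Construction.** Let $Q$ be the largest power of two with $Q^2\le K$. Then $Q>\sqrt K/2\ge m$ and $\log_2Q\ge\frac14\log K$. Choose $\rho$ and $\tau$ as follows.

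| Metric | $\rho$ | $\tau$ |
|---|---|---|
| TV | $\varepsilon/2$ | $10C\varepsilon$ |
| JSD | $\varepsilon/2$ | $\sqrt{20C\varepsilon}$ |
| MMD | $1/2$ | $\sqrt{20C\varepsilon}$ |

In each case $\tau\le1/4$. Put $d=\lfloor\rho mn/8\rfloor$. Identify a secret $\theta\in\mathbb F_Q^d$ with a string of $d'=d\log_2Q$ bits. For large $n$, we have $d'\ge\rho mn(\log K)/64$.

A population is indexed by $\theta$ and a key table $\kappa:[J]\to\mathbb F_Q$. There are two types of context.

- With probability $\rho$, the context is *locked*. It consists of a uniform identifier $\iota\in[J]$ and independent uniform vectors $y_1,\dots,y_{m-1}\in\mathbb F_Q^d$. An answer is $\big(t,\ \kappa(\iota)+\sum_{j=1}^{m-1}t^j\langle y_j,\theta\rangle\big)$ with $t$ uniform.
- Otherwise the context is *open*. It is a uniform index $j\in[d']$. The answer is binary and equals the $j$th bit of $\theta$ with probability $\frac12+\tau$.

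**Repeated answers.** Suppose a locked context shows $s$ distinct values of $t$. Subtracting one answer from the others removes the key and gives $s-1$ linear equations in $\theta$. A Vandermonde matrix with distinct nodes has full rank, so the coefficient vectors of these equations are independent and uniform. Since $Q\ge m$,
$$\mathbb E[s-1]\ge\sum_{j=1}^{m-1}(1-j/m)\ge m/4.$$
The expected total number of equations is thus at least $2d$. With probability tending to one as $n\to\infty$, there are at least $1.5d$ equations, and they determine $\theta$.

In that case, predict exactly at open contexts and uniformly on $\mathbb F_Q^2$ at locked ones. The locked loss is at most $1$ for TV and JSD, and at most $1/Q\le\varepsilon$ for MMD. All three losses are bounded, so the risk is at most $\varepsilon/2+o(1)\le\varepsilon$.

**Single answers.** Give $(\theta,\kappa)$ the uniform prior. Choose $J$ so large that two of the $N+1$ contexts share an identifier with probability at most $1/40$. Outside that event, the experiment coincides with an ideal one in which every locked context has a fresh key.

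In the ideal experiment, locked answers carry no information about $\theta$. Changing one bit of $\theta$ changes the law of the training data by a KL divergence of at most
$$\frac N{d'}\cdot\frac{16\tau^2}{1-4\tau^2}\le\frac{22N\tau^2}{d'}\le\frac12.$$
The last step follows by substituting the assumed bound on $N$ and the values of $\rho$ and $\tau$. By Pinsker's inequality, every guess of that bit is wrong with probability at least $1/4$.

At an open test context, guess the bit to which the prediction $q$ assigns more mass. In the real experiment, the test context is open and this guess is wrong with probability at least $\frac12\cdot\frac14-\frac1{40}=\frac1{10}$. A wrong guess implies
$$|p(0)-q(0)|+|p(1)-q(1)|\ge2\tau.$$
It follows that $\mathrm{TV}\ge\tau$, that $\mathrm{MMD}\ge2\tau^2$, and that $\mathrm{JSD}\ge\mathrm{TV}^2/2\ge\tau^2/2$. In each case the Bayes risk is at least $C\varepsilon$. ∎
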